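\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\atanh}{atanh}

\title{Order Recovery in Tensor Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Methods for learning a $k$-tensor Ising model on $p$ spins take the interaction order $k$ as an input. We ask whether $k$ can be learned when the tensor is arbitrary, subject only to a bound on the $\ell_1$ norms of its rows. The difficulty is that a sparse pairwise model and a pure four-body model can have asymptotically equal node-wise conditional distributions. We prove that, nevertheless, the total variation distance between two models of different orders is comparable to the sum of their distances from the uniform distribution, at every temperature and with constants free of $p$. We then construct an estimator of $k$ from Euler's identity for homogeneous polynomials. When the signal per node is bounded below, it succeeds with $O(p^2\log p)$ samples in general, and with an optimal $O(\log p)$ samples under a weak Poincar\'e inequality. Without that inequality, every estimator needs at least $p^{1/4}$ samples in the worst case. Thus the order can be exponentially harder to learn than the entries of a tensor of known order.
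\end{abstract}

\maketitle

\section{Introduction}\label{int}
The Ising model is a standard description of dependent binary data, and much is known about learning its interaction matrix from independent samples. Liu, Mukherjee and Biswas \cite{LMB} extended the node-wise logistic regression of Ravikumar, Wainwright and Lafferty \cite{RWL} to the $k$-tensor Ising model, whose Hamiltonian is homogeneous of degree $k$; see also \cite{LM}. Their method requires $k$. In their study of the mouse visual cortex, they set $k=4$ and read the selected hyperedges as four-neuron interactions. It is natural to ask whether data can justify such a choice.

For Markov random fields of bounded order and bounded row norms, $O(\log p)$ samples determine the couplings of the maximal hyperedges to constant accuracy \cite{KM,VML}. This reveals $k$ if some coupling is bounded away from zero. It does not do so when the dependence is spread over many small couplings, as in models of peer effects on dense hypergraphs.

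A second line of work uses one sample and a tensor of known shape \cite{MSB}. The closest result to ours belongs to this line. Mukherjee \cite{Muk} showed by a contiguity argument that the order of a tensor Curie--Weiss or Erd\H{o}s--R\'enyi model with unknown temperature cannot be estimated consistently from one sample, and remarked that the question may be hard for arbitrary tensors. The interaction order of a regression function has also been studied \cite{KZC,When}, but that is a different object.

We treat unknown, arbitrary tensors and repeated samples. We know of no earlier separation theorem, estimator or lower bound for the order in this setting. The information about $k$ turns out to lie in the response of the model to flipping each spin with probability of order $p^{-1/2}$.

\subsection{The Order Recovery Problem}
Fix an integer $K\ge2$ and a number $w>0$, and let $p\ge K$. Write $x_e=\prod_{i\in e}x_i$. For $1\le k\le K$, let $\cH_k$ be the set of polynomials
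\[
H(x)=\sum_{e\subseteq[p],\,|e|=k}\theta_ex_e\qquad\text{with}\qquad \max_{r\in[p]}\sum_{e\ni r}|\theta_e|\le w.
\]
The maximum is called the \emph{width} of $H$. In the notation of \cite{LMB}, $\theta_e=k!J_e$. With $U$ the uniform distribution on $\{-1,1\}^p$, the model is
\[
\p_H(x)=Z^{-1}e^{H(x)}U(x),\qquad Z=\E_Ue^H\ge1.
\]
We do not assume that $w$ is small. Throughout, $c$ and $C$ are positive constants that depend only on $(K,w)$ and may change from line to line.

Let $x^i$ be $x$ with its $i$th coordinate flipped, and define
\[
D_if(x)=\frac{f(x)-f(x^i)}2,\qquad \cN f=\sum_iD_if,\qquad |Df|^2=\sum_i(D_if)^2.
\]
The operator $D_i$ keeps the monomials that contain $i$. Hence $\cN f=jf$ when $f$ is homogeneous of degree $j$, which is Euler's identity. The \emph{noise score} of a Hamiltonian $G$ is
\[
S_G=\frac12\sum_{j=1}^p\big(1-e^{-2D_jG}\big).
\]

Given $3n$ independent samples from $\p_H$, we estimate $k$ in two steps.

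\smallskip
\noindent\textbf{Step 1.} Using the first $n$ samples, let $\widehat H_l$ minimize over $\cH_l$ the sum of the node-wise logistic losses,
\[
\ell(G)=\frac1n\sum_{s=1}^n\sum_{r=1}^p\log\big(1+e^{-2D_rG(x^{(s)})}\big).
\]
Put $\alpha=9w\sqrt{K\log p/n}$. Call $l$ \emph{admissible} if $\ell(\widehat H_l)\le\min_j\ell(\widehat H_j)+3p\alpha$.

\smallskip
\noindent\textbf{Step 2.} Arrange the other samples in $n$ pairs $(x,x')$. For each admissible $l$, put $S=S_{\widehat H_l}$ and evaluate
\begin{equation}\label{crit}
\tfrac12\big(S(x)-S(x')\big)^2-2\,\cN S(x)
\end{equation}
on every pair. Average within $\lceil8\log(2Kp)\rceil$ groups of equal size, discarding any remainder, and take the median of the averages. Let $\widehat k$ be an admissible order with the smallest median.

\smallskip
Step 1 consists of $K$ convex programs of polynomial size, and Step 2 is explicit. Neither step uses the normalizing constant.

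\subsection{Assumptions}
The zero Hamiltonian has every order, so some signal is needed. We measure it by the mean square local field,
\[
\gamma=\frac1p\,\E_H|DH|^2.
\]
No individual coupling is required to be large. The next condition is used only for the logarithmic sample size.

\begin{assumption}[Weak Poincar\'e Inequality]\label{wp}
For some $V\ge1$,
\[
\Var_H(f)\le V\big(\E_H|Df|^2+p^{-2}\|f\|_\infty^2\big)
\]
for all $f$. If $k$ is even, this is required only when $f(-x)=f(x)$.
\end{assumption}

Inequalities of this form go back to \cite{RW}. When $(k-1)w<1$, Dobrushin's condition gives Assumption \ref{wp} with $V=1/(1-(k-1)w)$ \cite{Wu}. The term $p^{-2}\|f\|_\infty^2$ allows metastable states of small mass, and the restriction to even functions allows the global sign symmetry to be broken.

\subsection{Organization}
Section \ref{res} states the results, and Section \ref{case} compares a pairwise model with its four-body imitation. The theorems are proved in Section \ref{proofs}, and Section \ref{disc} lists what remains open. The appendix proves the auxiliary results.

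\section{Theoretical Results}\label{res}
Our first theorem says that families of different orders come close to each other only near the uniform distribution, whatever the dimension.

\begin{theorem}\label{sep}
If $H\in\cH_k$, $G\in\cH_l$ and $k\ne l$, then
\[
\TV(\p_H,\p_G)\ge c\,\big[\TV(\p_H,U)+\TV(\p_G,U)\big].
\]
\end{theorem}

The reverse inequality, with constant $1$, is the triangle inequality. In particular, two given models of different orders that are far from uniform can be told apart with a bounded number of samples. The next two theorems concern an unknown tensor.

\begin{theorem}\label{upper}
There is a constant $C_0=C_0(K,w)$ with the following property. If $H\in\cH_k$ has signal $\gamma>0$, then $\widehat k=k$ with probability at least $1-1/p$ in each of these cases:

\noindent(a) $n\ge C_0\gamma^{-2}p^2\log p$;

\noindent(b) Assumption \ref{wp} holds, $p\ge C_0V/\gamma$ and $n\ge C_0\gamma^{-2}V^2\log p$.
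\end{theorem}

\begin{theorem}\label{lower}
There are absolute constants $w_0,\gamma_0,V_0>0$ such that the following holds as $p\to\infty$. In each case below, every estimator of the order from $n$ samples errs with probability at least $1/2-o(1)$ on some model of width at most $w_0$ and signal at least $\gamma_0$.

\noindent(a) $n\le p^{1/4}$, and the order is known to be $5$ or $7$.

\noindent(b) $n\le\frac12\log p$, the order is known to be $3$ or $4$, and Assumption \ref{wp} is known to hold with $V=V_0$.
\end{theorem}

\begin{corollary}
Fix $K\ge7$ and $w\ge w_0$, and consider the models with signal at least $\gamma_0$. The minimax sample size for recovering the order with probability $2/3$ lies between $p^{1/4}$ and $Cp^2\log p$ for large $p$. Under Assumption \ref{wp} with a fixed $V\ge V_0$, it is $\Theta(\log p)$.
\end{corollary}

\subsection{Sketch of Proof}
Suppose that $H$ and $G$ have orders $k\ne l$ and nearly equal local fields. Euler's identity gives $\sum_{j\ne i}D_jD_iH=(k-1)D_iH$, so their second derivatives must differ. Lemma \ref{euler} turns this into
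\[
D(S_G-S_H)\approx(k-l)DH.
\]
The mean of \eqref{crit} is $\Var(S-S_H)$ up to an additive constant, so Step 2 detects this discrepancy. The criterion is an analogue of Hyv\"arinen's score matching \cite{Hyv}, taken in the single direction of independent noise.

For Theorem \ref{sep}, we apply noise that is too weak to change the law much. The log-likelihood ratio then has a second difference of constant size, so it cannot stay near zero.

For Theorem \ref{lower}(a), a nearly critical block of spins is hidden in a random matching. It acts on the remaining spins as an invisible common input, and it inflates their fluctuations to the level of a higher order. That common input can imitate higher-order interaction is familiar in neuroscience \cite{Amari}. Here all spins are observed, and the input is generated inside the model.

\begin{remark}
The constant in Theorem \ref{sep} must depend on $w$. Take $p=5$ and give all pairs, or all quadruples, the coupling $\beta$. As $\beta\to\infty$, both laws tend to the uniform law on the two constant configurations.
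\end{remark}

\section{A Case Study}\label{case}
Let $p=3m$ and split the spins into $m$ triples. Let $Y_a\in\{3,-1\}$ be the sum of the three pair products in the $a$th triple. Put
\[
H=\sum_aY_a,\qquad G=\frac\kappa m\sum_{a<a'}Y_aY_{a'},\qquad \kappa=\frac1{\E_HY_1}.
\]
Thus $H$ is a pairwise model of maximum degree $2$, while $G$ has only four-body terms.

\begin{proposition}\label{ghost}
For large $p$ the following hold, with absolute constants.

\noindent(a) Both models have width at most $3$ and signal at least $c$, and both satisfy Assumption \ref{wp} with $V\le C$.

\noindent(b) Under either law, $\E(D_rG-D_rH)^2\le C/p$ for every $r$.

\noindent(c) $\p_G(x)\ge c\,\p_H(x)$ for every $x$.
\end{proposition}

Proposition \ref{ghost} is proved in Appendix \ref{apghost}. By (b), using the wrong order costs only $O(1/p)$ in expected logistic loss at each node. By \eqref{unif} below, orders $2$ and $4$ are therefore both admissible with high probability, under either law, as long as $n\le cp^2\log p$. Step 2 separates them with $O(\log p)$ samples. By (c), their total variation distance does not tend to $1$, so no bounded number of samples separates them with vanishing error. This parallels the Curie--Weiss result of \cite{Muk}.

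\section{Proofs of the Main Results}\label{proofs}
Write $\mu=\p_H$, $\E=\E_\mu$ and $u_i=D_iH$, and let $\E_j$ denote conditional expectation given all spins except $x_j$. For $A\subseteq[p]$, put
\[
D_A=\prod_{i\in A}D_i,\qquad \partial_Af=x_AD_Af,\qquad \Gamma_f=\sum_{A\ne\emptyset}(D_Af)^2.
\]
Here $\partial_Af$ is the usual partial derivative of a multilinear polynomial. We have $|u_i|\le w$ and $\mu(x^i)=e^{-2u_i(x)}\mu(x)$. Define
\[
\cL f=\sum_i(f-\E_if)=\sum_i(1-\tanh u_i)D_if.
\]
Computing conditional covariances gives
\begin{equation}\label{ibp}
\E[\phi\,\cL f]=\sum_i\E[\sech^2(u_i)\,D_i\phi\,D_if].
\end{equation}
The changes of variable $x\mapsto x^j$ give, for any function $\omega$,
\begin{equation}\label{noise}
\E[\omega\,\cN f]=\E\Big[f\Big(\omega S_H+\sum_je^{-2u_j}D_j\omega\Big)\Big].
\end{equation}
In particular, $\E S_H=0$ and $\Cov(f,S_H)=\E\,\cN f$.

\subsection{Some Technical Lemmas}
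Call a positive function $\omega$ \emph{tame} if $|D\log\omega|\le C$ everywhere. Then $\omega(x^i)\le C\omega(x)$, $|D\omega|\le C\omega$ and $|D\sqrt\omega|^2\le C\omega$. Non-constant weights are needed only for Theorem \ref{sep}.

\begin{lem}\label{div}
If $\omega$ is tame and $\E_jg_j=0$ for every $j$, then
\[
\E\Big[\omega\Big(\sum_jg_j\Big)^2\Big]\le C\,\E\Big[\omega\Big(\sum_jg_j^2+\sum_{i\ne j}(D_ig_j)^2\Big)\Big].
\]
\end{lem}

\begin{lem}\label{rev}
If $\omega$ is tame and $f$ has degree at most $K$, then
\[
\E[\omega(\cL f)^2]+\E[\omega\Gamma_f]\le C\,\E[\omega|Df|^2].
\]
\end{lem}

These lemmas are proved in Appendices \ref{apdiv} and \ref{aprev}. They hold at every temperature, like the related variance bounds of Chatterjee \cite{Cha} and Dagan et al.\ \cite{DDDK}. The next lemma, proved in Appendix \ref{apeuler}, is where the order appears.

\begin{lem}\label{euler}
If $H\in\cH_k$ and $G\in\cH_l$, then
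\[
\E\big|D\big(S_G-S_H-(k-l)H\big)\big|^2\le C\,\E|D(G-H)|^2.
\]
\end{lem}

\subsection{Recovery of the Order}
We prove Theorem \ref{upper}. In case (a), put $V=p$.

The loss at node $r$ is a $2$-Lipschitz function of a linear form in at most $p^{K-1}$ signs, with coefficients of $\ell_1$ norm at most $w$. Its range has length $2w$. By symmetrization and contraction, each one-sided supremum of its empirical deviation has mean at most $4w\sqrt{2K\log p/n}$. By the bounded differences inequality, it exceeds its mean by $w\sqrt{10\log p/n}$ with probability at most $p^{-5}$. Thus, with probability at least $1-1/(2p)$,
\begin{equation}\label{unif}
|\ell(G)-\E\ell(G)|\le p\alpha\qquad\text{for all }G\in\cH_1\cup\dots\cup\cH_K.
\end{equation}
Let $d(G)^2=\E|D(G-H)|^2$. Since $\sech^2w\le(\log\cosh)''\le1$ on $[-w,w]$,
\[
c\,d(G)^2\le\E\ell(G)-\E\ell(H)\le d(G)^2/2.
\]
On the event \eqref{unif}, it follows that $k$ is admissible and that $d(\widehat H_l)^2\le Cp\alpha$ for every admissible $l$. Condition on a first batch of samples for which \eqref{unif} holds. By taking $C_0$ large, we can make $V\alpha/\gamma$ as small as we wish.

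If $k$ is even and $l$ is odd, then $D_iH$ and $D_i\widehat H_l$ are orthogonal by sign symmetry. Hence $d(\widehat H_l)^2\ge\gamma p$, and $l$ is not admissible. So for even $k$, all functions to which we apply Assumption \ref{wp} below are even.

Let $l$ be admissible, and write $S=S_{\widehat H_l}$ and $F_l=S-S_H$. By \eqref{noise}, the mean of \eqref{crit} is
\[
\Var(S)-2\Cov(S,S_H)=\Var(F_l)-\Var(S_H).
\]
If $l\ne k$, then \eqref{ibp} and Lemma \ref{euler} give
\[
|\Cov(F_l,\cL H)|\ge c\gamma p-C\sqrt{\gamma p}\sqrt{p\alpha}\ge c\gamma p.
\]
Lemma \ref{rev} gives $\E(\cL H)^2\le C\gamma p$. By Cauchy--Schwarz,
\begin{equation}\label{wrong}
\Var(F_l)\ge c\gamma p\qquad(l\ne k).
\end{equation}
For $l=k$, we have $|F_k|\le C\sum_i|D_i(\widehat H_k-H)|$, so $\Var(F_k)\le Cp^2\alpha$. In case (b), Lemma \ref{euler} gives $\E|DF_k|^2\le Cp\alpha$, and $\|F_k\|_\infty\le Cp$, so $\Var(F_k)\le CV(p\alpha+1)$. In both cases, $\Var(F_k)$ is at most a third of the bound in \eqref{wrong} if $C_0$ is large.

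It remains to control the sampling error in Step 2. We have $|S|\le Cp$, and $|D_iS|\le C$ by \eqref{DS} in Appendix \ref{apeuler}. Put $f=(S-\E S)^2$. We claim that $\E f^2\le CV^2p^2$. This is trivial in case (a). In case (b), Assumption \ref{wp} gives $\E f\le CVp$. Since $|Df|^2\le Cp(f+1)$ and $\|f\|_\infty\le Cp^2$, a second application proves the claim.

Hence \eqref{crit} has standard deviation at most $CVp$. By Chebyshev's inequality, each group average is within $CVp\alpha$ of its mean with probability at least $3/4$. By Hoeffding's inequality, so is the median, with probability at least $1-1/(2Kp)$. For large $C_0$ this error is less than a third of the bound in \eqref{wrong}. A union bound over $l$ completes the proof. \qed

\subsection{Separation of the Orders}
We prove Theorem \ref{sep}. Let $\nu=\p_G$ and $\varepsilon=\TV(\mu,\nu)$. By symmetry, it suffices to show that $\TV(\mu,U)\le C\varepsilon$. Put
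\[
\Delta=\log(\nu/\mu),\qquad \Gamma=\Gamma_H+\Gamma_G,\qquad \sigma^2=\E_UH^2+\E_UG^2.
\]
The function $\Delta$ equals $G-H$ plus a constant. We may assume that $\sigma>0$. We have
\begin{equation}\label{basic}
\E\min(1,|\Delta|)\le4\varepsilon,\qquad \min_x\Gamma(x)\ge\sigma^2,\qquad \E_U\Gamma\le2^K\sigma^2.
\end{equation}
The first bound follows from $\E|1-e^\Delta|=2\varepsilon$, the second from the top-order terms of $\Gamma$, and the third from Parseval's identity.

\smallskip
\noindent\textbf{Step 1: localization.}
The law $\mu$ may mix phases in which $\Gamma$ has very different sizes, so we work scale by scale. The function $\Gamma$ is the sum of $f^2$ over the homogeneous polynomials $f=\partial_AH,\partial_AG$ with $A\ne\emptyset$. The sum of $|Df|^2$ over these $f$ is at most $K\Gamma$. From $D_j(f^2)=2fD_jf-2(D_jf)^2$ and Euler's identity, we obtain
\[
\Gamma(x^j)\le C\Gamma(x),\qquad |D\Gamma|\le C\Gamma,\qquad |\cN\Gamma|\le C\Gamma.
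\]
For $R\ge1$, put $t=\Gamma/R$ and $\omega_R=t(1+t)^{-3}$. The first two derivatives of $\omega_R$ in $t$ are $O(\omega_R/t)$ and $O(\omega_R/t^2)$. By Taylor's theorem, $\omega_R$ is tame and $|\cN\omega_R|\le C\omega_R$, uniformly in $R$.

Let $\tau\in(0,1)$ and $R_0=\tau^{-8}$. Until $\tau$ is fixed at the end of Step 4, constants do not depend on it. For a function $\phi$ of $(x,R)$, define
\[
\M[\phi]=\int_{R_0}^\infty\E[\omega_R\phi]\,\frac{dR}R,\qquad m=\E\frac\Gamma{R_0+\Gamma},\qquad b=\mu(\Gamma\ge R_0).
\]
A change of variable gives $\M[\psi(t)]=\E\int_0^{\Gamma/R_0}\psi(t)(1+t)^{-3}dt$. Therefore
\begin{equation}\label{mass}
\M[1+t]=m,\qquad \M[t]\ge b/8,\qquad \M[t\,\mathbf 1_{t>T}]\le b/T\quad(T\ge1).
\end{equation}
For $f\in\{H,G,\Delta\}$, Lemma \ref{rev} gives $\M[(\cL f)^2/R]\le Cm$, and so
\begin{equation}\label{mart}
\M[|\cL f|/R]\le R_0^{-1/2}\,\M[1+(\cL f)^2/R]\le C\tau^4m.
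\end{equation}

\smallskip
\noindent\textbf{Step 2: the local fields nearly agree.}
Let $v_i=D_iG$, and let $\cL'$ be the analogue of $\cL$ for $\nu$. Then
\[
\cL\Delta-\cL'\Delta=\sum_i(\tanh v_i-\tanh u_i)(v_i-u_i)\ge c|D\Delta|^2.
\]
In $\M[|D\Delta|^2/R]$, split $\mu$ as $\min(\mu,\nu)+(\mu-\nu)_+$. For the first part, use \eqref{mart} and its analogue for $\nu$, in which $m$ increases by at most $\varepsilon$. The second part contributes at most $2\varepsilon$, because $|D\Delta|^2/R\le2t$. With Lemma \ref{rev}, this gives
\begin{equation}\label{eta}
\eta:=\M[\Gamma_\Delta/R]\le C(\varepsilon+\tau^4m).
\end{equation}
Put $\Sigma=\sum_iu_i\tanh u_i$, so that $c|DH|^2\le\Sigma\le\Gamma$. Since $\Gamma\le3\Gamma_H+2\Gamma_\Delta$, Lemma \ref{rev} and \eqref{mass} give $b\le C\,\M[\Sigma/R]+C\eta$. Also $\M[\Sigma/R]\le T\,\M[\min(1,\Sigma/R)]+b/T$. Taking $T$ to be a large constant, we get
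\begin{equation}\label{bbound}
b\le C\,\M[\min(1,\Sigma/R)]+C\eta.
\end{equation}

\smallskip
\noindent\textbf{Step 3: a second difference along the noise.}
Let $s=\tau R^{-1/2}\le\tau^5$ and $\rho=e^{-s}$. Let $y,z$ be independent vectors of independent signs with mean $\rho$. With coordinatewise products, put
\[
Y=\Delta(x)-\Delta(xy)-\Delta(xz)+\Delta(xyz).
\]
For fixed $x$, expand $Y$ in the orthogonal monomials $\tilde y_A\tilde z_B$, where $\tilde y_i=y_i-\rho$ and $\tilde z_i=z_i-\rho$ have variance at most $2s$. A monomial $x_e$ of $\Delta$ is multiplied in $Y$ by $(1-y_e)(1-z_e)$. The coefficients of the expansion are therefore as follows.
\begin{itemize}
\item The constant term is $(1-\rho^l)^2G-(1-\rho^k)^2H$.
\item For $A\ne\emptyset$, the coefficients of $\tilde y_A$ and $\tilde z_A$ are $O(s)(|D_AH|+|D_AG|)$.
\item For $A,B\ne\emptyset$, the coefficient of $\tilde y_A\tilde z_B$ is
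\[
D_{A\cup B}\Delta+O(s)(|D_{A\cup B}H|+|D_{A\cup B}G|).
\]
\end{itemize}
Hence $\Var_{y,z}(Y)\le Cs^2\Gamma_\Delta+Cs^3\Gamma$. By Euler's identity,
\[
kH=\Sigma+\cL H,\qquad lG=\Sigma+\cL G+O\big(\sqrt{\Gamma\,\Gamma_\Delta}\big).
\]
Since $(1-\rho^j)^2=j^2s^2(1+O(s))$, it follows that
\[
\E_{y,z}\Big|\frac Y{\tau^2}-(l-k)\frac\Sigma R\Big|
\le C\Big(st+\frac{|\cL H|+|\cL G|}R+\frac{\sqrt{st}}\tau+\frac{\sqrt{(1+t)\Gamma_\Delta/R}}\tau\Big).
\]
The last fraction is at most $\tau(1+t)+\tau^{-3}\Gamma_\Delta/R$, and $st+\sqrt{st}/\tau\le2\tau(1+t)$. Apply $\M$, and use $|l-k|\ge1$ together with \eqref{mass}--\eqref{bbound}. The result is
\begin{equation}\label{curv}
b\le C\,\M\big[\E_{y,z}\min(1,|Y|/\tau^2)\big]+C\tau m+C\tau^{-3}\varepsilon.
\end{equation}

\smallskip
\noindent\textbf{Step 4: the noise barely changes the law.}
Lemma \ref{div} with $g_j=(1-e^{-2u_j})/2$ gives $\E[\omega_RS_H^2]\le C\,\E[\omega_R\Gamma]$. Moreover,
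\[
\Big|\sum_je^{-2u_j}D_j\omega_R\Big|\le|\cN\omega_R|+C|DH|\,|D\omega_R|\le C\omega_R(1+\sqrt\Gamma).
\]
By \eqref{noise}, every function $f$ with values in $[0,1]$ therefore satisfies
\[
|\E[\omega_R\,\cN f]|\le C\sqrt R\;\E[\omega_R(1+t)].
\]
Let $\phi=\min(1,|\Delta|/\tau^2)$. Apply the last bound to $f=e^{-r\cN}\phi$ and integrate in $r$ up to $s$ or $2s$. Note that $\E_y\phi(xy)=e^{-s\cN}\phi(x)$ and $\E_{y,z}\phi(xyz)=e^{-2s\cN}\phi(x)$. With \eqref{basic}, we obtain
\[
\M\big[\E_{y,z}\min(1,|Y|/\tau^2)\big]\le4\,\M[\phi]+C\tau m\le C\tau^{-2}\varepsilon+C\tau m.
\]
Substitute this in \eqref{curv}, and fix $\tau$ to be a sufficiently small constant. Then $R_0$ is a constant, and
\begin{equation}\label{high}
b\le m/4+C\varepsilon.
\end{equation}

\smallskip
\noindent\textbf{Step 5: comparison with the uniform law.}
The weight $1/(R_0+\Gamma)$ is tame, so Lemma \ref{rev} gives $\E[(\cL H)^2/(R_0+\Gamma)]\le Cm$. If $T\ge2R_0$, then $\cL H=kH-\Sigma\ge T/2$ on the event $\{\Gamma<R_0,\ H>T\}$. For a large constant $T$, this event thus has probability at most $m/4$. By \eqref{high},
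\begin{equation}\label{tail}
\mu(H>T)\le m/2+C\varepsilon.
\end{equation}
On $\{H\le T\}$ we have $\mu\le e^TU$. Hence $m\le\mu(H>T)+C\sigma^2$ by \eqref{basic}, and so $m\le C(\varepsilon+\sigma^2)$. Since $Z\ge1$,
\[
\TV(\mu,U)=\E(1-Ze^{-H})_+\le\mu(H>T)+e^T\E_U|H|\le C(\varepsilon+\sigma+\sigma^2).
\]
It remains to show that $\min(1,\sigma)\le C\varepsilon$.

We may assume that $\varepsilon$ is so small that \eqref{high} and \eqref{tail} give $b<1$ and $\mu(H>T)\le3/4$. Then $\sigma^2<R_0$ by \eqref{basic}, and $Z\le4e^T$. Polynomials of different homogeneous degrees are orthogonal under $U$, so $\E_U\Delta^2\ge\sigma^2$. Bonami's inequality $\E_U\Delta^4\le9^K(\E_U\Delta^2)^2$ \cite[Chapter 9]{OD} and the Paley--Zygmund inequality give
\[
U(|\Delta|\ge\sigma/2)\ge9^{-K}/2.
\]
By Chebyshev's inequality, $U(H<-C)\le9^{-K}/4$ for a large constant $C$. Outside this event, $\mu\ge cU$. Therefore $\E\min(1,|\Delta|)\ge c\min(1,\sigma)$, and \eqref{basic} completes the proof. \qed

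\subsection{The Polynomial Lower Bound}
We prove Theorem \ref{lower}(a). Let $h$ be a large absolute constant, and put $a_0=\tanh h$ and $I(a)=\int_0^a\atanh u\,du$. Define
\[
\Psi(b)=\max_{|\xi|\le1}\{b\xi^2/2-I(\xi)\},\qquad q(r)=\log\cosh\sqrt r=\frac r2-\frac{r^2}{12}+O(r^3).
\]
The function $q$ is smooth on $[0,\infty)$, with $q''<0$. For $b>0$, convex duality gives $\Psi(b)=\max_{r\ge0}\{q(r)-r/(2b)\}$. Thus $\Psi=0$ on $(-\infty,1]$. On $[1,2]$, both $\Psi$ and the maximizer $r(b)$ are smooth, with
\[
r(b)\sim3(b-1)\ \text{ as }b\downarrow1,\qquad \Psi'(1)=0,\qquad \Psi''(1+)=3/2.
\]

\smallskip
\noindent\textbf{The two models.}
For a large integer $m$, put $\delta=m^{-1/3}$ and $\kappa=(1+\delta)/a_0$. Let
\[
g(a)=\beta'a^7,\qquad f(a)=\beta a^5+\lambda\Psi(\kappa a),\qquad \beta'=h/(7a_0^6).
\]
Choose $(\beta,\lambda)$ to solve the linear equations $f'(a_0)=g'(a_0)=h$ and $f''(a_0)=g''(a_0)=6h/a_0$. As $m\to\infty$, we have $\beta\to h/(5a_0^4)$ and $\lambda\to4ha_0/3$. Put $M=\lfloor\lambda m\rfloor$.

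Take $m$ \emph{visible} spins, with average $a$, and $2M$ further spins $x'_j,x''_j$. Choose $m$ to be a small fixed fraction of $p$, and leave all remaining spins free. Let $Q_j$ be the average of the degree-$j$ multilinear monomials in the visible spins. Then $mQ_j-ma^j$ is a polynomial in $a$ with bounded coefficients. For a permutation $\pi$ of $[M]$, put $\sigma_j=x'_jx''_{\pi(j)}$ and define
\[
G=m\beta'Q_7,\qquad H_\pi=m\beta Q_5+\frac{\kappa a}M\sum_{j<j'}\sigma_j\sigma_{j'}.
\]
These Hamiltonians have orders $7$ and $5$, and their widths are bounded by an absolute constant.

\smallskip
\noindent\textbf{Concentration of the visible average.}
Under $H_\pi$, a visible configuration has weight $e^{m\beta Q_5}Z_M(\kappa a)$, where
\[
Z_M(b)=\E_U\exp\Big(\frac bM\sum_{j<j'}\sigma_j\sigma_{j'}\Big).
\]
By Stirling's formula, $\log Z_M(b)=M\Psi(b)+O(\log m)$ uniformly for $|b|\le2$. Up to polynomial factors and normalization, the laws of $a$ in the two models are thus $e^{m(f-I)}$ and $e^{m(g-I)}$.

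We claim that $f-I$ and $g-I$ lie at least $c(a-a_0)^2$ below their values at $a_0$. On $[\tanh(h-1),1]$, we have $I''\ge\cosh^2(h-1)$, while $f'$ and $g'$ are $O(h)$-Lipschitz. Both functions are therefore strongly concave there, with critical point $a_0$.

On $[-1,\tanh(h-1)]$, we have $\Psi(\kappa a)=0$ for large $m$. Since $\Psi(\kappa a_0)\to0$, it suffices to show for $j=5,7$ that
\[
a\longmapsto \frac{ha^j}{ja_0^{j-1}}-I(a)
\]
is uniquely maximized at $a_0$. This function is nonpositive on $[-1,0]$, and it is positive at $a_0$ for large $h$. On $(0,1)$, its derivative has the sign of the concave function $ha_0^{1-j}-a^{1-j}\atanh a$. So $a_0$ is its only local maximum there, and the claim follows.

Under both models, $a$ therefore lies in the window $|a-a_0|\le m^{-1/2}\log m$, except with probability $e^{-c\log^2m}$. In this window the visible local fields exceed $h/2$. Both signals are thus bounded below by an absolute constant.

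\smallskip
\noindent\textbf{The visible laws agree.}
For $b>0$, a Gaussian integral gives
\begin{equation}\label{HS}
\exp\Big(\frac bM\sum_{j<j'}\sigma_j\sigma_{j'}\Big)=e^{-b/2}\sqrt{\frac M{2\pi b}}\int_{\mathbb R}e^{-Mz^2/(2b)+z\sum_j\sigma_j}\,dz.
\end{equation}
After averaging over $\sigma$ and substituting $r=z^2$, the integral becomes
\[
\int_0^\infty r^{-1/2}e^{M(q(r)-r/(2b))}\,dr.
\]
Let $b=\kappa a$, with $a$ in the window. Then $r(b)\asymp\delta$. By concavity of $q$, all but a fraction $e^{-c\log^2m}$ of the integral comes from $|r-r(b)|\le m^{-1/2}\log m$. On this interval, $r/r(1+\delta)=1+O(m^{-1/6}\log m)$, and the cubic Taylor remainder in the exponent is $O(m^{-1/2}\log^3m)$. Therefore
\[
\log Z_M(\kappa a)=M\Psi(\kappa a)+A_m+O(m^{-1/6}\log m),
\]
where $A_m$ does not depend on $a$.

The first two derivatives of $f$ and $g$ agree at $a_0$, and their third derivatives are bounded in the window. Hence the log-ratio of the two visible laws is constant in the window up to an error $O(m^{-1/6}\log m)$. Their squared Hellinger distance is thus $O(m^{-1/3}\log^2m)$. For $n\le p^{1/4}$, their $n$-fold products are at total variation distance $o(1)$.

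\smallskip
\noindent\textbf{The other spins look uniform.}
Draw $\pi$ uniformly. With probability $1-o(1)$, all $n$ samples have $a$ in the window, and their latent variables $z_1,\dots,z_n$ from \eqref{HS} satisfy $z_i^2\le C\delta$. The visible spins and the latent variables are jointly independent of $\pi$. Condition on them.

Given $\pi$, the spins $(x',x'')$ in sample $i$ have density $\prod_j(1+\sigma_j\tanh z_i)$ with respect to the uniform law. The inner product of the densities for $\pi$ and $\pi'$ is $\prod_O(1+(\tanh z_i)^{2|O|})$, where $O$ runs over the cycles of $\pi^{-1}\pi'$. Put $\vartheta=e^{Cn\delta}$. The $\chi^2$ divergence of the mixture over $\pi$ from the uniform law satisfies
\[
1+\chi^2\le\E\,\vartheta^{\#\text{cycles}}=\prod_{j=1}^M\Big(1+\frac{\vartheta-1}j\Big)\longrightarrow1,
\]
because $n\delta\log M\to0$. Under $G$, these spins are exactly uniform and independent of the visible ones. So $\E_\pi\p_{H_\pi}^{\otimes n}$ and $\p_G^{\otimes n}$ are at total variation distance $o(1)$, which proves the result. \qed

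\subsection{The Logarithmic Lower Bound}
We prove Theorem \ref{lower}(b). Let $m=\lfloor p/4\rfloor$ and $k\in\{3,4\}$, and label $km$ of the spins by $[k]\times[m]$. For independent uniform permutations $\pi_1,\pi_2$, let $e_j$ consist of $(1,\pi_1(j))$, $(2,\pi_2(j))$ and the points $(i,j)$ with $3\le i\le k$. Put $H=\sum_jx_{e_j}$.

This model has width $1$ and, for large $p$, signal at least $1/2$. It is a product of blocks of bounded size, so the Efron--Stein inequality gives Assumption \ref{wp} with an absolute constant. Its density is $\prod_j(1+tx_{e_j})$, where $t=\tanh1$. The divergence of the $n$-sample mixture from the uniform law is therefore given by
\[
1+\chi^2=\E\prod_O(1+t^{2|O|})^n\le\E\prod_O(1+2^nt^{2|O|}),
\]
where $O$ runs over the orbits of the group generated by two independent uniform permutations of $[m]$.

Expand the last product. The number of ordered choices of disjoint sets of sizes $j_1,\dots,j_s\ge1$ is
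\[
B=\frac{m!}{j_1!\cdots j_s!\,(m-\sum_ij_i)!}.
\]
Each choice consists of orbits with probability at most $B^{-2}$. We have $B\ge m!/(m-s+1)!\ge(m/e)^{s-1}$, and $B\ge m$ if $s=1$ and $j_1<m$. Hence
\[
\chi^2\le\frac{C2^n}m+2^nt^{2m}+\sum_{s\ge2}(C2^n)^s\Big(\frac em\Big)^{s-1}.
\]
This tends to zero, since $4^n=o(m)$. The mixtures for $k=3$ and $k=4$ are thus both within $o(1)$ of the uniform law in total variation. \qed

\section{Discussion}\label{disc}
The order of a tensor Ising model is identifiable with a margin free of the dimension, even when models of different orders have nearly equal node-wise conditionals. It can be recovered from $O(\log p)$ samples under a weak Poincar\'e inequality, whereas polynomially many samples are necessary and sufficient in general.

Three questions remain open. First, the worst-case exponent lies between $1/4$ and $2$, and we have not determined it. Second, our polynomial lower bound uses orders $5$ and $7$, and we do not know whether one holds for orders $2$ and $4$. Third, we have kept $K$ fixed, while \cite{LMB} allows the order to grow. Finally, our estimator relies on the homogeneity assumed in \cite{LMB}. It is not a test of that assumption, and we have not applied it to data.

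\appendix
\section{Proof of Lemma \ref{div}}\label{apdiv}
For $i\ne j$, let $a_{ij}=\sum_{e\ni i,j}|\theta_e|$. This matrix is symmetric, its row sums are at most $Kw$, and $|D_iD_jH|\le a_{ij}$.

First take $\omega=1$, and let $i\ne j$. The function $g_j-D_ig_j$ does not depend on $x_i$, and $g_i-D_jg_i$ does not depend on $x_j$. Hence
\[
\E[g_ig_j]=\E[g_iD_ig_j]=\E[D_jg_i\,D_ig_j]+\E[(g_i-D_jg_i)\,\E_jD_ig_j].
\]
Flipping $x_i$ changes the conditional probabilities of $x_j$ by at most $a_{ij}$. Since $\E_jg_j$ vanishes at both $x$ and $x^i$,
\[
|\E_jD_ig_j(x)|\le a_{ij}\big(|g_j(x^i)|+|g_j((x^i)^j)|\big).
\]
A flip changes $\mu$ by a bounded factor, so
\[
|\E[g_ig_j]|\le\E|D_jg_i\,D_ig_j|+Ca_{ij}(\E g_i^2+\E g_j^2).
\]
Summing over $i\ne j$ proves the lemma for $\omega=1$.

In general, put $\zeta=\sqrt\omega$ and $\zeta_j=\zeta-D_j\zeta$, which does not depend on $x_j$. Then
\[
\zeta\sum_jg_j=\sum_j\zeta_jg_j+\sum_jg_jD_j\zeta.
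\]
The square of the last sum is at most $C\omega\sum_jg_j^2$. Apply the unweighted case to the functions $\zeta_jg_j$. We have
\[
D_i(\zeta_jg_j)=\zeta_j(x^i)D_ig_j+g_jD_i\zeta_j,
\]
and tameness gives $\zeta_j(x)^2+\zeta_j(x^i)^2+|D\zeta_j|^2\le C\omega$. The lemma follows. \qed

\section{Proof of Lemma \ref{rev}}\label{aprev}
For $g_j=(1-\tanh u_j)D_jf$ and $i\ne j$, we have $|D_ig_j|\le2|D_iD_jf|+a_{ij}|D_jf|$. Lemma \ref{div} gives
\begin{equation}\label{boch}
\E[\omega(\cL f)^2]\le C\,\E[\omega|Df|^2]+C\sum_j\E[\omega|D\partial_jf|^2].
\end{equation}
We show by induction on the degree of $f$ that
\begin{equation}\label{bern}
\E[\omega|Df|^2]\le C\,\E[\omega f^2].
\end{equation}
This is trivial for constants. Applying the induction hypothesis to each $\partial_jf$ in \eqref{boch} gives $\E[\omega(\cL f)^2]\le C\,\E[\omega|Df|^2]$. Now use \eqref{ibp} with $\phi=\omega f$, noting that $D_i(\omega f)=\omega(x^i)D_if+fD_i\omega$. We obtain
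\[
c\,\E[\omega|Df|^2]\le\E[\omega f\,\cL f]+C\,\E[\omega|f|\,|Df|]\le C\sqrt{\E[\omega f^2]\;\E[\omega|Df|^2]}.
\]
This proves \eqref{bern}, and with it the bound on $\cL f$. Applying \eqref{bern} to each $\partial_Af$ gives
\[
\sum_{|A|=j+1}\E[\omega(D_Af)^2]\le C\sum_{|A|=j}\E[\omega(D_Af)^2].
\]
Iterating from $j=1$ proves the bound on $\Gamma_f$. \qed

\section{Proof of Lemma \ref{euler}}\label{apeuler}
Put $v_i=D_iG$, $u_{ij}=D_iD_jH$ and $v_{ij}=D_iD_jG$. Put $\Delta=G-H$, $\delta_i=v_i-u_i$ and $\delta_{ij}=v_{ij}-u_{ij}$. Let $a_{ij}$ now be the sum of the matrices of Appendix \ref{apdiv} for $H$ and $G$.

Flipping $x_i$ replaces $v_i$ by $-v_i$, and $v_j$ by $v_j-2v_{ij}$ for $j\ne i$. With $\varphi(t)=(e^{4t}-1)/4$, this gives
\begin{equation}\label{DS}
D_iS_G=\tfrac12\sinh(2v_i)+\sum_{j\ne i}e^{-2v_j}\varphi(v_{ij}).
\end{equation}
On $[-a_{ij},a_{ij}]$, we have $\varphi=O(a_{ij})$ and $\varphi'=1+O(a_{ij})$. Subtracting the same formula for $H$ gives
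\[
D_i(S_G-S_H)=\sum_{j\ne i}e^{-2u_j}\delta_{ij}+O\Big(|\delta_i|+\sum_{j\ne i}a_{ij}(|\delta_j|+|\delta_{ij}|)\Big).
\]
Since $(a_{ij})$ has bounded row and column sums, the squares of the error terms sum to at most $C\Gamma_\Delta$.

Write the main term as $M_i-\sum_{j\ne i}\delta_{ij}$, where $M_i=\sum_{j\ne i}(1+e^{-2u_j})\delta_{ij}$. By Euler's identity,
\[
\sum_{j\ne i}\delta_{ij}=(l-1)v_i-(k-1)u_i=(l-k)u_i+(l-1)\delta_i.
\]
Next, $x_iM_i=\sum_jg_j$ with $g_j=(1+e^{-2u_j})D_j\partial_i\Delta$. The conditional probability of the current value of $x_j$ is $1/(1+e^{-2u_j})$, and $D_j\partial_i\Delta$ is odd in $x_j$. Hence $\E_jg_j=0$. As in the proof of \eqref{boch}, Lemma \ref{div} gives $\E M_i^2\le C\,\E\Gamma_{\partial_i\Delta}$, and so $\sum_i\E M_i^2\le C\,\E\Gamma_\Delta$. Altogether,
\[
\sum_i\E\big(D_i(S_G-S_H)-(k-l)u_i\big)^2\le C\,\E\Gamma_\Delta\le C\,\E|D\Delta|^2,
\]
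where the last step is Lemma \ref{rev}. \qed

\section{Proof of Proposition \ref{ghost}}\label{apghost}
Let $\mu_b=\p_{bH}$, $\Lambda(b)=\log\E_Ue^{bY_1}$ and $z=2b-\frac12\log3$. Up to a constant, $\Lambda(b)=b+\log\cosh z$. Hence $\kappa=1/\Lambda'(1)\in(1/3,1/2)$. The widths of $H$ and $G$ are $2$ and at most $6\kappa<3$.

Since $Y_a^2=3+2Y_a$, the Hamiltonian $G$ equals $\kappa(H-1)^2/(2m)$ up to a constant. A Gaussian integral gives
\[
\p_G=\int\mu_b\,\varrho(db),\qquad \varrho(db)\propto e^{-b-m\Phi(b)}db,\qquad \Phi(b)=\frac{b^2}{2\kappa}-\Lambda(b).
\]
Up to a constant, $\Phi=(z-z_0)^2/(8\kappa)-\log\cosh z$, where $z_0=2\kappa-\frac12\log3>0$. This expression is smaller at $z>0$ than at $-z$. Its derivative is negative at $z=0$ and strictly convex for $z\ge0$. So the critical point $b=1$ is the unique global minimum, and it is nondegenerate.

Choose a bounded interval $J$ around $1$ on which $\Phi''\ge c$. By Laplace's method, $\varrho(J^c)\le Ce^{-cm}$ and $\int(b-1)^2d\varrho\le C/m$. Moreover, $\varrho$ has density at least $c\sqrt m$ on $|b-1|\le m^{-1/2}$. On this last interval,
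\[
\mu_b(x)/\mu_1(x)=\exp\big\{(b-1)(H(x)-m/\kappa)+O(1)\big\}.
\]
For each $x$, the first term in the exponent is nonnegative on half of the interval. This proves (c).

If $r$ lies in the $a$th triple, then $D_rG=D_rH\cdot\kappa(H-Y_a)/m$. Under $\mu_b$, the $Y_a$ are independent with mean $\Lambda'(b)$, which is Lipschitz in $b$. So $\E(\kappa H/m-1)^2\le C/m$ under both laws, which proves (b). Clearly $\E_H(D_rH)^2\ge c$. The signal bound for $G$ then follows from (b) and (c).

For $b\in J$, the Efron--Stein inequality gives $\Var_{\mu_b}(f)\le C\,\E_{\mu_b}|Df|^2$, which covers $\p_H$. The function $\psi(b)=\E_{\mu_b}f$ satisfies
\[
\psi'(b)^2=\Cov_{\mu_b}(f,H)^2\le Cm\Var_{\mu_b}(f).
\]
Conditioned on $J$, the measure $\varrho$ has a potential with second derivative at least $cm$. By the Brascamp--Lieb inequality \cite{BL}, the variance of $\psi$ under this measure is at most $C/m$ times the mean of $\psi'^2$. By the law of total variance, the mixture of the $\mu_b$ over $J$ satisfies a Poincar\'e inequality with an absolute constant. The values $b\notin J$ add at most $Ce^{-cm}\|f\|_\infty^2$ to $\Var_G(f)$. This proves (a). \qed

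\begin{thebibliography}{99}
\bibitem{Amari} S. Amari, H. Nakahara, S. Wu and Y. Sakai. Synchronous firing and higher-order interactions in neuron pool. \emph{Neural Comput.} 15, 2003.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{Cha} S. Chatterjee. Estimation in spin glasses: a first step. \emph{Ann. Statist.} 35, 2007.
\bibitem{DDDK} Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros. Learning Ising models from one or multiple samples. \emph{STOC}, 2021.
\bibitem{Hyv} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 2005.
\bibitem{KM} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem{KZC} V. Kuskova, D. Zaytsev and M. Coppedge. When are neural interaction discoveries real? Identifiability, recoverability, and a pre-fit diagnostic. arXiv:2606.08390.
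\bibitem{LM} T. Liu and S. Mukherjee. Interaction screening and pseudolikelihood approaches for tensor learning in Ising models. arXiv:2310.13232.
\bibitem{LMB} T. Liu, S. Mukherjee and R. Biswas. Tensor recovery in high-dimensional Ising models. arXiv:2304.00530.
\bibitem{Muk} S. Mukherjee. Interaction order estimation in tensor Curie--Weiss models. arXiv:2410.20213.
\bibitem{MSB} S. Mukherjee, J. Son and B. B. Bhattacharya. Estimation in tensor Ising models. arXiv:2008.12882.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RWL} P. Ravikumar, M. J. Wainwright and J. D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann. Statist.} 38, 2010.
\bibitem{RW} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 2001.
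\bibitem{VML} M. Vuffray, S. Misra and A. Y. Lokhov. Efficient learning of discrete graphical models. \emph{NeurIPS}, 2020.
\bibitem{When} When is interaction order identifiable? arXiv:2612.32822.
\bibitem{Wu} L. Wu. Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. \emph{Ann. Probab.} 34, 2006.
\end{thebibliography}

\end{document}
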